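# Secure Distributed Storage with Exact Repair: A Short Proof of the Optimal Tradeoffs for $n\le 4$ and for $l=n-2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $(n,k,d)$ distributed storage system (DSS) keeps a file on $n$ nodes so that any $k$ nodes recover it and any $d$ nodes rebuild a failed one exactly. A Type-I adversary reads the contents of $l<k$ nodes, and a Type-II adversary reads the data downloaded to repair them. Tandon, Amuru, Clancy and Buehrer determined the optimal tradeoff between storage and repair bandwidth against both adversaries for $n\le4$, and for the $(n,n-1,n-1)$-DSS with $l=n-2$. We give a short, self-contained proof of these results. Apart from the cut-set bound, every converse follows from a single one-line lemma and the chain rule, without symmetrized codes, Han's inequality or exchange lemmas. Four of their five Type-II converses become one count over the rows and columns of an array of repair messages, valid whenever $l=k-1$. The fifth is the sum of two instances of the lemma.

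## I. Introduction

A storage system must survive the loss of nodes, and it should replace them without moving much data. In the model of Dimakis *et al.* [2], each of $n$ nodes holds $\alpha$ units, any $k$ nodes recover a file of size $B$, and a failed node is rebuilt from $\beta$ units sent by each of $d$ helpers. Repair is *exact* if it restores the lost contents unchanged. Tian found the optimal exact-repair tradeoff between $\alpha$ and $\beta$ for the $(4,3,3)$-DSS [3], and recently for all $k=d$ [4].

The file may also have to be hidden from a wiretapper. Pawar *et al.* [5] gave a cut-set bound for this problem, and Shah *et al.* [6] met it at the minimum bandwidth regenerating (MBR) point $\alpha=d\beta$. Tandon *et al.* [1] found the whole tradeoff for $n\le4$ and for $l=n-2$. They treated a wiretapper of the stored data of $l$ nodes (Type-I) and a wiretapper of their repair data (Type-II). Their main technical work is the Type-II converse, proved separately for five sets of parameters.

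Later papers cover more parameters. Shao *et al.* [7] obtain all five Type-II bounds by passing to symmetric codes and iterating an exchange inequality over a family of collections of repair variables. Ye *et al.* [8] also use symmetric codes. Their derivation for $k=d=l+1$ is short and rests on Han's inequality, while the $(4,3,3)$-DSS with $l=1$ goes through a further lemma. The one difficult Type-I bound in [1] adapts Tian's inequality $3B\le4\alpha+6\beta$, of which shorter proofs appear in [9]–[11].

As an example of a more direct argument, take the $(3,2,2)$-DSS with a Type-II adversary and $l=1$. A wiretapper of node 2 knows nothing about the file, yet could decode it if given the message from node 3 to node 1. That message therefore carries at least $B$ units. A wiretapper of node 1 holds this message and knows nothing about the file, yet could decode it if given the contents of node 3. So node 3 holds at least $B$ further units, and $\alpha\ge2B$. This is the optimal storage bound.

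We show that such reasoning proves all the tradeoffs of [1]. The regions are known, and our contributions concern the proof.

1. For $l=k-1$, we prove the Type-II converse by reading one array of messages first by rows and then by columns. This gives four of the five Type-II bounds of [1] at once.
2. For the remaining case, the $(4,3,3)$-DSS with $l=1$, we prove the Type-II converse by adding two inequalities.
3. We derive the Type-I converse for that case from the same lemma. This step adapts Duursma's proof of Tian's inequality [10], [11], and we do not claim to shorten his argument.

Section II gives the model and Section III the theorems. Section IV contains the lemma and the converse for $l=k-1$. Section V verifies the codes, all of which come from known constructions. Section VI concludes, and the Appendix treats the remaining converse.

## II. System Model

Let $1\le l<k\le d<n$. The file $F$ has entropy $B>0$, and node $i$ stores $W_i$, which may depend on random keys. Node $i$ helps to repair node $j$ by sending a function $S_{ij}$ of $W_i$, which may depend on the set of helpers. We require that

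- $H(W_i)\le\alpha$ and $H(S_{ij})\le\beta$;
- any $k$ of the $W_i$ determine $F$;
- the messages sent to node $j$ by any $d$ helpers determine $W_j$.

### A. Adversarial Models

The adversary chooses $l$ nodes and obtains a *view* $E$.

- **Type-I:** $E$ consists of the contents of those nodes.
- **Type-II:** $E$ consists of all repair messages that can be sent to those nodes.

A code is secure if $I(F;E)=0$ for every view. A Type-II view determines the contents of its nodes, so Type-II security implies Type-I security.

The *tradeoff region* is the closure of the set of pairs $(\bar\alpha,\bar\beta)=(\alpha/B,\beta/B)$ attained by secure codes. It is closed under increasing either coordinate. It is also convex, because independent codes can be run side by side.

In converse proofs we keep only nodes $1,\dots,d+1$ and repair each from the other $d$. The notation $S_{ij}$ is then unambiguous, and the restricted code is still secure.

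Given $W_1,\dots,W_i$, only $d-i$ of the messages to node $i+1$ are missing. This yields the cut-set bound of [5], for either adversary:

$$
B=H(F\mid W_1,\dots,W_l)\le\sum_{i=l}^{k-1}H(W_{i+1}\mid W_1,\dots,W_i)\le\sum_{i=l}^{k-1}\min\big(\alpha,(d-i)\beta\big).\tag{1}
$$

## III. Main Results

**Theorem 1.** *Let $l=k-1$ and $t=d-k+1$. The Type-II tradeoff region of the $(n,k,d)$-DSS under exact repair is given by*

$$
B\le\min\left(\frac{t\alpha}{d},\ t\beta\right).\tag{2}
$$

*If moreover $d=k$ or $(n,k,d)=(4,2,3)$, the Type-I region is given by*

$$
B\le\min(\alpha,\ t\beta).\tag{3}
$$

**Theorem 2.** *For the $(4,3,3)$-DSS with $l=1$ under exact repair, the Type-II region is given by*

$$
B\le\min(\alpha,\ 3\beta),\tag{4}
$$

*and the Type-I region is given by*

$$
B\le\min\left(\min(\alpha,2\beta)+\min(\alpha,\beta),\ \frac{\alpha+6\beta}{3}\right).\tag{5}
$$

Theorem 2 is Theorem 3 of [1]. The other four theorems of [1] are the following cases of Theorem 1.

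| Theorem in [1] | $(n,k,d)$ | $l$ | Type-I bound | Type-II bound |
|---|---|---|---|---|
| 1 | $(3,2,2)$ | $1$ | $\min(\alpha,\beta)$ | $\min(\alpha/2,\beta)$ |
| 2 | $(4,2,3)$ | $1$ | $\min(\alpha,2\beta)$ | $\min(2\alpha/3,2\beta)$ |
| 4 | $(4,3,3)$ | $2$ | $\min(\alpha,\beta)$ | $\min(\alpha/3,\beta)$ |
| 5 | $(n,n-1,n-1)$ | $n-2$ | $\min(\alpha,\beta)$ | $\min(\alpha/(n-1),\beta)$ |

Theorem 1 also covers the $(4,2,2)$-DSS with $l=1$, the only other case with $n\le4$ and $l\ge1$. Remark 3 treats $l=0$.

After (1), three converse inequalities remain: $dB\le t\alpha$ in (2), $B\le\alpha$ in (4), and $3B\le\alpha+6\beta$ in (5).

## IV. Converse for Theorem 1 and the Idea behind the Proofs

Any data that would let the wiretapper decode must carry at least $B$ units beyond what the wiretapper already knows. The lemma states this for data supplied in two parts, $Y$ and $X$.

**Lemma 1.** *Let $I(F;E)=0$. If $(E,Y)$ determines $Z$ and $(E,Y,X)$ determines $F$, then*

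$$
B\le H(Y)+H(X\mid Z).
$$

*Proof.* $B=H(F\mid E)\le H(Y,X\mid E)\le H(Y)+H(X\mid E,Y)\le H(Y)+H(X\mid Z)$. ∎

Now let $l=k-1$ and let the adversary be of Type-II. Put $P=\{k+1,\dots,d+1\}$, so that $|P|=t$ and $t+l=d$. Consider the $t\times l$ array of messages from $P$ to nodes $1,\dots,l$. Its rows and columns are

$$
R_p=(S_{p1},\dots,S_{pl})\quad(p\in P),\qquad C_i=(S_{pi})_{p\in P}\quad(1\le i\le l).
$$

We apply Lemma 1 to each row and each column, with $Y$ constant.

*Rows.* The view of nodes $1,\dots,l$ contains $R_p$. Together with $W_p$ it gives $k$ nodes, and hence $F$. Therefore

$$
H(W_p\mid R_p)\ge B.\tag{6}
$$

*Columns.* The view of the $l$ nodes $\{1,\dots,k\}\setminus\{i\}$ contains $C_1,\dots,C_{i-1}$. It determines the contents of those nodes, and so their messages to node $i$. The remaining messages to node $i$ form $C_i$. Thus the view and $C_i$ give $W_1,\dots,W_k$, and hence $F$. Therefore

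$$
H(C_i\mid C_1,\dots,C_{i-1})\ge B.\tag{7}
$$

Since $R_p$ is a function of $W_p$, and the rows and the columns list the same messages,

$$
t\alpha\ \ge\ \sum_{p\in P}\big[H(W_p\mid R_p)+H(R_p)\big]\ \overset{(6)}{\ge}\ tB+H(C_1,\dots,C_l)\ \overset{(7)}{\ge}\ tB+lB=dB.
$$

With (1), this proves the converse of Theorem 1. ∎

**Remark 1.** Subtracting a node's wiretapped messages from its storage, as in (6), appears in [12] and in [7, eq. (37)]. For $t=1$, inequality (7) is an unsymmetrized form of the estimate in [8, Sec. III-B]. Taking a whole column as one variable, and moving the wiretapper from column to column, removes the need for symmetry and exchange inequalities. Summing bounds of the form in Lemma 1 along a chain rule is the method of [10, Prop. 3.1], used there without secrecy.

## V. Achievability Proofs

It suffices to attain the corner points of (2)–(5). We use the standard coset coding argument [13], [14].

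**Lemma 2.** *Suppose that all contents and messages of an exact-repair code are linear functions of a state $v\in\mathbb F_q^m$, and that any $k$ nodes determine $v$. If every view has rank at most $e<m$ and $q>m\binom nl$, then the code can store $B=m-e$ symbols securely.*

*Proof.* Choose a $B$-dimensional subspace in the kernel of each of the $\binom nl$ views. The determinant of a linear map $\phi:\mathbb F_q^m\to\mathbb F_q^B$ restricted to one such subspace is a nonzero polynomial of degree $B$ in the entries of $\phi$. The product of these polynomials has degree less than $q$, so it is nonzero at some $\phi$.

Given a uniform file $F$, choose $v$ uniformly in $\phi^{-1}(F)$. Then $v$ is uniform. Given any view, $v$ is uniform on a coset of that view's kernel, and $\phi$ maps this coset onto $\mathbb F_q^B$. So $F=\phi(v)$ remains uniform. ∎

### A. Achievability under the Type-II Constraint

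We use the product-matrix MBR code [15], [6], written with polynomials. The state is a symmetric polynomial $f(x,y)$, of degree less than $d$ in each variable, with no monomial divisible by $x^ky^k$. Thus $m=\sum_{i=0}^{k-1}(d-i)$. Fix distinct $a_1,\dots,a_n\in\mathbb F_q$. Node $i$ stores $f(a_i,y)$, so $\alpha=d$.

*Repair.* Helper $i$ sends $f(a_i,a_j)=f(a_j,a_i)$ to node $j$, so $\beta=1$. Any $d$ such values determine $f(a_j,y)$.

*Reconstruction.* Suppose that $k$ nodes store zero, and let $g(x)=\prod(x-a_i)$ over those nodes. By symmetry, $g(x)g(y)$ divides $f$. If $f$ were nonzero, its lexicographically leading monomial would be divisible by $x^ky^k$. So $f=0$, and by linearity any $k$ nodes determine the state.

*Secrecy.* Every message to node $j$ is a function of $W_j$. Once $i$ nodes have been read, the polynomial of the next node is known at $i$ points. Hence every view has rank at most $\sum_{i=0}^{l-1}(d-i)$.

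Lemma 2 gives $B=\sum_{i=l}^{k-1}(d-i)$. We obtain $(\alpha,\beta,B)=(d,1,t)$ in Theorem 1 and $(3,1,3)$ in Theorem 2. These attain the single corners of (2) and (4).

### B. Achievability under the Type-I Constraint

The corner of (3) corresponds to $(\alpha,\beta,B)=(t,1,t)$. The region (5) is

$$
2\bar\alpha\ge1,\qquad\bar\alpha+\bar\beta\ge1,\qquad\bar\alpha+6\bar\beta\ge3,\qquad3\bar\beta\ge1.
$$

Its corners correspond to $(\alpha,\beta,B)=(1,1,2)$, $(3,2,5)$ and $(3,1,3)$. The last was attained above, and three codes supply the rest.

*1) $(1,1,k-l)$ when $d=k$.* Each node stores the value of a polynomial of degree less than $k$ at its own point. Helpers send their stored values, which determine the polynomial. Apply Lemma 2 with $m=k$ and $e=l$. This gives $(1,1,1)$ in Theorem 1 and $(1,1,2)$ in Theorem 2.

*2) $(3,2,5)$ for the $(4,3,3)$-DSS with $l=1$.* We use the layered code of [16]. For each of the four triples of nodes, take three symbols with sum zero and store one at each node of the triple. Then $m=8$ and $\alpha=3$. A helper sends its symbols from the two triples that it shares with the failed node, so $\beta=2$. Any three nodes thus rebuild the fourth and determine the state. Apply Lemma 2 with $e=3$.

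*3) $(2,1,2)$ for the $(4,2,3)$-DSS with $l=1$.* We use Shamir's scheme [17] with trace repair [18]. Index the nodes by $a\in\mathbb F_4$ and store $W_a=K+aF$, where the key $K$ and the file $F$ are independent and uniform in $\mathbb F_4$. One node is independent of $F$, and any two determine it.

Let $\operatorname{Tr}(z)=z+z^2\in\mathbb F_2$. To repair node $b$, helper $a$ sends the bit

$$
\operatorname{Tr}\!\left(\frac{W_a}{a-b}\right)=\operatorname{Tr}\!\left(\frac{W_b}{a-b}\right)+\operatorname{Tr}(F).
$$

The three values $1/(a-b)$ are the nonzero elements of $\mathbb F_4$, and they sum to zero. So the three bits sum to $\operatorname{Tr}(F)$. Subtracting this reveals $\operatorname{Tr}(uW_b)$ for every $u\ne0$, which determines $W_b$. In bits, $(\alpha,\beta,B)=(2,1,2)$. ∎

## VI. Conclusion

The secure exact-repair tradeoffs for $n\le4$ and for $l=n-2$ follow from the cut-set bound, Lemma 1 and four standard codes. In each Type-II converse, the storage penalty has the same cause: the wiretapper sees part of the contents of the helpers, and that part must be subtracted from their storage. The argument also covers every Type-II system with $l=k-1$. It does not address the remaining parameters treated in [7], [8].

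## VII. Appendix: Converse for Theorem 2

Here $(n,k,d)=(4,3,3)$ and $l=1$. The variables $W_1,W_2,S_{43}$ determine $W_3$, and hence $F$. Apply Lemma 1 to the view of node 1, with $X=W_2$ and $Y=S_{43}$. For every function $Z$ of that view,

$$
B\le H(S_{43})+H(W_2\mid Z).\tag{8}
$$

We take $Z=S_{21}$ for the Type-II adversary and $Z=S_{12}$ for the Type-I adversary.

### A. Type-II Constraint

The view of node 1 contains $S_{21}$, which is a function of $W_2$. So (8) gives

$$
B\le\alpha+H(S_{43})-H(S_{21}).
$$

The same argument with nodes $(1,2)$ and $(3,4)$ exchanged gives

$$
B\le\alpha+H(S_{21})-H(S_{43}).
$$

Adding the two yields $B\le\alpha$. ∎

### B. Type-I Constraint

The following is the chain of [10, Example 3.4] and [11, App. A, Proof 1], with wiretapper views in place of three stored variables. We claim that

$$
B\le\beta+H(W_2\mid S_{12}),\tag{9}
$$

$$
B\le\beta+H(S_{12})+H(S_{31}\mid S_{12},W_2),\tag{10}
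$$

$$
B\le2\beta+H(S_{41}\mid S_{12},W_2,S_{31}).\tag{11}
$$

- Inequality (9) is (8) with $Z=S_{12}$.
- For (10), use Lemma 1 with $E=W_4$, $Y=(S_{12},S_{32})$ and $X=S_{31}$. Here $(E,Y)$ determines $S_{12}$ and $W_2$. Adding $X$ repairs node 1, and nodes $1,2,4$ give $F$.
- For (11), use Lemma 1 with $E=W_3$, $Y=(S_{12},S_{42})$ and $X=S_{41}$. Here $(E,Y)$ determines $S_{12}$, $W_2$ and $S_{31}$. Adding $X$ repairs node 1, and nodes $1,2,3$ give $F$.

Adding (9)–(11) and using the chain rule,

$$
3B\le4\beta+H(S_{12},W_2,S_{31},S_{41})=4\beta+H(W_2,S_{31},S_{41})\le\alpha+6\beta.
$$

The equality holds because $W_2,S_{31},S_{41}$ determine $W_1$, and hence $S_{12}$. With (1), this completes the converse of Theorem 2. ∎

**Remark 2.** The proof of Lemma 1 uses secrecy only through $H(F\mid E)\ge B$. Without secrecy we still have $H(F\mid W_i)\ge B-\alpha$. The argument above then gives $3(B-\alpha)\le\alpha+6\beta$, which is Tian's inequality.

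**Remark 3.** The known regions for $l=0$ and $n\le4$ follow as well. The outer bound is (1), together with Remark 2 when $k=3$. Its corners are the MBR point and, in addition, $(\alpha,\beta,B)=(1,1,k)$ when $d=k$, $(3,2,8)$ for the $(4,3,3)$-DSS, and $(2,1,4)$ for the $(4,2,3)$-DSS. The four codes of Section V attain them when the entire state, including any key, is used as the file.
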